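# About Cramér's condition and ergodicity of generalized Markov modulated Poisson processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized Markov modulated Poisson process consists of finitely many flows of events. Their intensities depend on the elapsed times of all the flows and lie between two locally finite measures $\varphi\le Q$. Let the lifetime $\zeta$ with intensity $\varphi$ have a finite mean, and admit all $Q$ with $\mathbf E\log(1+Q(0,\zeta))<\infty$. No density is assumed. We prove that three properties are equivalent: (a) $\zeta$ satisfies Cramér's condition; (b) every such process has at most one stationary distribution; (c) every such process whose intensities are almost everywhere continuous in the elapsed times of the other flows converges weakly, from every initial state, to a unique stationary distribution. If Cramér's condition fails, two flows with arbitrarily weak dependence can have two stationary distributions.

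**Keywords:** Markov modulated Poisson process, generalized intensity, renewal theorem, Cramér's condition, ergodicity, singular distributions.

## 1 Introduction

Independent renewal processes with a non-arithmetic lifetime law of finite mean forget their initial state. This is the renewal theorem, and it needs no density. In queueing and reliability models, however, the flows are usually dependent.

Zverkina [14] proposed a wide class of dependent flows, the generalized Markov modulated Poisson processes. The intensity of each flow is an arbitrary function of the elapsed times of all the flows, restricted by a lower bound $\varphi$ and an upper bound $Q$. The intensities are *generalized*, so lifetimes may have atoms. That paper outlines a proof of ergodicity based on coupling and on the generalized Lorden inequality [10]. It assumes a second moment and a density which is positive for all large arguments. Related systems with ordinary intensities were studied by Lyapunov functions in [12, 13].

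These methods give convergence in total variation, so they cannot cover general lifetime laws. We ask which laws guarantee ergodicity *whatever the dependence between the flows*. For laws with a finite mean, the answer is Cramér's condition
$$\limsup_{|\xi|\to\infty}|\mathbf E\,e^{i\xi\zeta}|<1 \tag{C}$$
on the lifetime $\zeta$ with intensity $\varphi$. Here $Q$ is locally finite and obeys a mild growth restriction (Assumption 2 below).

Under (C), no measurable dependence can produce two stationary distributions. If the dependence is almost everywhere continuous, the process converges weakly from every initial state (Theorem 2). This includes processes which stay singular to their limit at all times.

If (C) fails, as it does for every discrete law, then an arbitrarily weak and almost everywhere continuous dependence between two flows can destroy uniqueness (Theorem 3). So the non-arithmetic hypothesis of the renewal theorem is not sufficient for dependent flows.

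The closest results known to us concern the walk $x\to x\pm\alpha$ on a torus with place-dependent probabilities. Uniqueness of its stationary law is proved under regularity or Diophantine conditions in [11, 5, 6], and examples of non-uniqueness appear in [4, 7]. These works treat a two-point step law, whereas we classify the laws.

Several ideas in the proofs are borrowed:

- Lemma 1 is a variant of a result of Host, Méla and Parreau [9] on translations of singular measures.
- The information identity in Lemma 4 is in the spirit of Furstenberg's entropy [8].
- Lemma 6 uses the operator bound for a walk confined to small sets, known from expander graphs [1].
- In Theorem 3 each level of a hierarchy is biased by the next one, as in the example of Bramson and Kalikow [3].

## 2 Some preliminary facts

We write $|x|$ for the maximum norm, $\operatorname{mes}$ for Lebesgue measure, and $\|\cdot\|$ for the total variation norm. The torus is $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, and $\mathsf T_s$ is translation by $s$. For a law $F$ we put $\bar F(s)=F(s,\infty)$, and $\widehat F$ is its characteristic function.

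### 2.1 Generalized intensities and the renewal theorem

**Definition 1.** A *generalized intensity* is a measure $\lambda$ on $(0,\infty)$ with $\lambda(0,s]<\infty$ for all $s$. It defines the law $F$ with $\bar F(s)=e^{-\lambda(0,s]}$. ▷

Every law on $(0,\infty)$ with unbounded support arises in this way. The measure $F(ds)/\bar F(s)$, which we call the *odds*, equals $\lambda$ off the atoms. At an atom of $\lambda$ of mass $\alpha$ it has mass $e^\alpha-1$. Hence $F$ and $\lambda$ have the same null sets, and
$$\bar F(s)\lambda(ds)\le F(ds). \tag{1}$$

We use the renewal theorem in the following form [2, Ch. V]. Let $F$ be non-arithmetic with a finite mean. Then, from every initial age, the backward renewal time converges weakly to the law with density proportional to $\bar F$. Also, the overshoots over all levels form a tight family.

We also use that mutual information $I(\cdot\,;\cdot)$ is lower semicontinuous under weak convergence of joint laws.

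### 2.2 Translations of singular measures

**Lemma 1.** *Let $\Gamma$ be a probability on $\mathbb R^m$ with $\rho=\limsup_{|\xi|\to\infty}|\widehat\Gamma(\xi)|<1$. Let $\nu,\lambda$ be finite measures on $\mathbb T^m$ such that $\mathsf T_s\nu\ll\lambda$ for $\Gamma$-a.e. $s$. Then $\nu\ll\operatorname{mes}$.* ▷

*Proof.* Suppose not. Passing to the singular part, we may take $\nu$ to be a singular probability. Fix $\eta>0$. Since $L^1(\lambda)$ is separable, there are $s_1,\dots,s_p$ such that $\min_j\|\mathsf T_s\nu-\mathsf T_{s_j}\nu\|<\eta$ outside a set of $\Gamma$-measure at most $\eta$.

Take an integer $n>2/\eta$. Let $\nu'$ be the average of $\mathsf T_{n_1s_1+\dots+n_ps_p}\nu$ over $0\le n_j<n$. It is singular, and $\|\mathsf T_{s_j}\nu'-\nu'\|<\eta$. Translations commute, so
$$\int\|\mathsf T_s\nu'-\nu'\|\,\Gamma(ds)\le4\eta .$$

Let $u_\varepsilon$ be the square root of the density of $\nu'$ convolved with the uniform law on $[0,\varepsilon]^m$. Then $\|u_\varepsilon\|_2=1$ and $u_\varepsilon\to0$ a.e. Hence each Fourier coefficient of $u_\varepsilon$ tends to zero. Parseval's identity and the inequality $(\sqrt a-\sqrt b)^2\le|a-b|$ give
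$$2(1-\rho)\le\liminf_{\varepsilon\to0}\int\|\mathsf T_su_\varepsilon-u_\varepsilon\|_2^2\,\Gamma(ds)\le4\eta .$$
This is false for small $\eta$. ∎

## 3 The process and a Lorden-type bound

### 3.1 Notations and assumptions

Fix a generalized intensity $\varphi$. Let $\Phi$ be its law and let $\zeta\sim\Phi$. There are $m$ flows, and $X_t\in\mathbb R_+^m$ is the vector of their ages, that is, their backward renewal times. In the state $x$, flow $i$ has the generalized intensity $a_i(x)\,Q(dx_i)$.

**Assumptions**

1. $\mathbf E\,\zeta<\infty$.
2. $Q\ge\varphi$ is a generalized intensity, and $\mathbf E\log(1+Q(0,\zeta))<\infty$.
3. The functions $a_i:\mathbb R_+^m\to[0,1]$ are Borel, and $a_i(x)\ge a_0(x_i)$, where $a_0=d\varphi/dQ$. ▷

The growth restriction in Assumption 2 does not appear in [14]. It holds if $Q\le C\varphi$, by (1). It also holds if $Q(0,s)$ grows at most exponentially.

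The process is constructed as follows. Each interval between renewals receives its own independent Poisson process on $(0,\infty)\times[0,1]$ with mean measure $Q(ds)\,du$. An interval of flow $i$ ends at the first age $s$ at which there is a point $(s,u)$ with $u\le a_i(X_{t-})$, where $t$ is the current time. For the *initial* intervals, which are running at time $0$, only ages above the initial age count. Simultaneous renewals are allowed.

Points with $u\le a_0(s)$ are called *basic*. They always end the interval, and the age of the first basic point has law $\Phi$.

We call this Markov process a *system over $\varphi$* and denote its transition function by $P_t$. The *free* system has $a_i(x)=a_0(x_i)$. It consists of independent renewal processes.

**Definition 2.** A system is *regular* if each $a_i$ is continuous in the variables $(x_j)_{j\ne i}$ at every point outside a Borel set which is null for $Q(dx_i)\prod_{j\ne i}dx_j$. A system is *ergodic* if it has a stationary distribution $\pi$ and $P_t(x,\cdot)\Rightarrow\pi$ as $t\to\infty$ for every $x$. ▷

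An ergodic system has only one stationary distribution.

### 3.2 A stationary majorant

Lorden's inequality needs a second moment. We replace it by a pathwise bound. Put
$$g(s)=\log\big(2(2+Q(0,s))^2\big).$$
This function is nondecreasing and lower semicontinuous, $g\ge1$, and $\mathbf E\,g(\zeta)<\infty$.

Let $\tau$ be the time at which the last initial interval ends. It is tight when the initial law ranges over a tight family.

**Lemma 2.** *Fix $t$, and call $(t+j-1,t+j]$ the slot $j$. The process can be constructed together with i.i.d. variables $V_j$, $j\in\mathbb Z$, such that:*

*(i) The law of $V_0$ depends only on $m,\varphi,Q$, and $\mathbf EV_0<\infty$.*

*(ii) The sum of $s+g(s)$ over the lengths $s$ of the non-initial intervals beginning in slot $j$ is at most $V_j$.*

*(iii) If $t+j\ge\tau$, then $|X_{t+j}|\le A_j:=1+\max\{k\ge0:V_{j-k}\ge k\}$.*

*The $A_j$ are finite, and $A_j=o(|j|)$ a.s. as $j\to-\infty$. For each integer $d\ge1$, the sequence $(A_{dj})$ is stationary and ergodic.* ▷

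*Proof.* Give each pair (slot, flow) its own i.i.d. stack of Poisson processes. The intervals of that flow which begin in that slot use them in order.

In one stack, let $\alpha_k$ and $\zeta_k$ be the ages of the first point and of the first basic point of the $k$-th process. The corresponding interval has length in $[\alpha_k,\zeta_k]$. So at most $\nu=\min\{k:\alpha_1+\dots+\alpha_k>1\}$ processes are used. Let $V_j$ be the sum over the flows of $\sum_{k\le\nu}(\zeta_k+g(\zeta_k))$. Then (ii) holds, and Wald's identity gives (i).

An interval which begins in slot $j-k$ and is running at time $t+j$ has length at least $k$, and its age is below $k+1$. This gives (iii). The remaining claims hold because $V_j=o(|j|)$ a.s. and $(A_j)$ is a shift-equivariant function of an i.i.d. sequence. ∎

### 3.3 The process as a random walk

Fix an integer $h\ge1$. The *mark* $\sigma$ of a time interval $(t,t+h]$ lists, for each flow, the full lengths of its intervals which end in $(t,t+h]$. Marks belong to the disjoint union of the spaces $\mathbb R_+^{n_1+\dots+n_m}$. We have
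$$X_{t+h}=X_t+S(\sigma),\qquad S_i(\sigma)=h-(\text{sum of the $i$-th list}).$$
Put $L(\sigma)=m+\sum g(s)$, where the sum is over all entries of $\sigma$.

**Lemma 3.** *There is a probability $M$ such that the mark from each state $x$ has a density $w(x,\cdot)$ with respect to $M$. Moreover:*

*(i) $w(x,\sigma)\le e^{L(\sigma)}$, and the measure $e^LM$ is locally finite.*

*(ii) Under (C), for each $R$ and all large $h$ there are $c>0$ and a probability $M_0$ such that*
$$w(x,\cdot)M\ge cM_0\quad(|x|\le R),\qquad \rho:=\limsup_{|\xi|\to\infty}\Big|\int e^{i\xi\cdot S}dM_0\Big|<1 .$$

*(iii) In a regular system, the map $x\mapsto w(x,\cdot)\in L^1(M)$ is continuous at almost every $x$.* ▷

*Proof.* Here we index the Poisson processes by the flow and the number of the interval.

(i) Let $\widetilde Q$ be $Q$ with the mass of each atom truncated at $1$. A Poisson process has a point with age in a set $D$ with probability at most $\widetilde Q(D)$. So the law of the mark is dominated by the measure $\widetilde M$ which is a product of copies of $\widetilde Q$ on each component. Also
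$$\int e^{-g}\,d\widetilde Q\le\frac12\int\frac{\widetilde Q(ds)}{(1+\widetilde Q(0,s])^2}\le\frac12 .$$
Therefore $e^{-L}\widetilde M$ has mass at most $(2/e)^m<1$. Let $M$ be its normalization.

(ii) Take $R'$ so large that $\Phi(R,R']>0$ and $\Phi$ conditioned on $(0,R']$ satisfies (C). Let $h\ge2R'$. Require the following of the first three Poisson processes of each flow:

- They have no non-basic points at ages up to $h$.
- Their first relevant basic points lie in $(R,R']$, $(0,R']$ and $(h,\infty)$ respectively.

This gives the minorization. Under $M_0$ each list has two entries, and all entries are independent. Their laws are $\Phi$ conditioned on $(R,R']$ and on $(0,R']$. Thus the coordinates of $S$ are independent, and each satisfies (C).

(iii) Fix the Poisson processes. The possible renewal times of flow $i$ have the form $-x_i+s_1+\dots+s_l$, where $s_k$ is the age of a point of its $k$-th process. For bounded $x$, only finitely many of them are below $h+1$. For a.e. $x$, the times of different flows are distinct and differ from $0$ and $h$.

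The mark is then decided by finitely many comparisons $u\le a_i(y)$. Here $(y_i,u)$ is a Poisson point and $y_j=x_j-x_i+c_j$ for $j\ne i$. The $c_j$ lie in a countable set which does not depend on $x$.

By Fubini's theorem, almost surely the following holds for every Poisson point $(y_i,u)$ and a.e. $(y_j)_{j\ne i}$: the point $y$ is outside the exceptional set of Definition 2, and $a_i(y)\ne u$. So, almost surely, the mark is constant near a.e. $x$. By Fubini's theorem again, for a.e. $x$ the marks from $x'$ and $x$ agree with probability tending to $1$ as $x'\to x$. ∎

## 4 The criterion for generalized Markov modulated Poisson processes

**Theorem 1.** *Let $\varphi$ be a generalized intensity with $\mathbf E\,\zeta<\infty$. The following are equivalent.*

*(a) $\zeta$ satisfies (C).*

*(b) Every system over $\varphi$ has at most one stationary distribution.*

*(c) Every regular system over $\varphi$ is ergodic.* ▷

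In (b) and (c), the number $m$, the bound $Q$ and the functions $a_i$ are arbitrary, subject to Assumptions 2 and 3. Theorem 1 follows from the next two statements.

**Theorem 2.** *Let Assumptions 1–3 and (C) hold. Then the system has at most one stationary distribution. If it exists, it is equivalent to Lebesgue measure on $\mathbb R_+^m$. If the system is regular, it is ergodic.* ▷

**Theorem 3.** *Let $\mathbf E\,\zeta<\infty$, and let (C) fail. For every $\varepsilon>0$ there is a regular system of two flows over $\varphi$ with at least two stationary distributions, such that*
$$Q\ll\varphi,\qquad \mathbf E\,(Q-\varphi)(0,\zeta)\le\varepsilon . \tag{2}$$
*For each age of one flow, its intensity is continuous in the age of the other flow outside a countable set.* ▷

By (2), the dependence shortens any given non-initial interval with probability at most $\varepsilon$.

**Remark 1.** Every law with an absolutely continuous component satisfies (C). Every discrete law violates it, because its characteristic function is almost periodic. ▷

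**Remark 2.** Let $\zeta$ be the sum of a geometric variable on $\{1,2,\dots\}$ and an independent variable with the Cantor law. Then $|\widehat\Phi(\xi)|\le\prod_{k\ge1}|\cos(3^{-k}\xi)|\le\cos\frac12$ for large $|\xi|$, so (C) holds. All convolution powers of $\Phi$ are singular. If $Q=2\varphi$, then $P_t(0,\cdot)$ is singular for every $t$. A regular system of this kind is ergodic, but it has no successful coupling with its stationary version. ▷

### 4.1 Uniqueness of the stationary distribution

In Sections 4.1 and 4.2 we assume (C).

**Lemma 4.** *Let $(\mu_k)$ be a tight sequence of initial laws, and let $n_k\to\infty$. Then the laws $\pi_k=n_k^{-1}\sum_{0\le j<n_k}\mu_kP_j$ are tight, and all their weak limits are absolutely continuous.* ▷

*Proof.* Tightness follows from Lemma 2. Let $\pi_k\Rightarrow\pi$. Fix $R$, and take $h,c,M_0$ from Lemma 3(ii).

Let $\Pi_k$ be the average over $j<n_k$ of the joint laws of $X_j$ and the mark of $(j,j+h]$. Each interval enters at most $h$ of these marks. So for every $b$,
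$$\int\min(L,b)\,d\Pi_k\le m+\frac h{n_k}\big((n_k+h)\mathbf EV_0+mb\big).$$
A mark has at most $L$ entries, each at most $|X_j|+h$. Hence $(\Pi_k)$ is tight.

Let $(X,\sigma)$ have a limit law $\Pi$, and write $S=S(\sigma)$. Both $X$ and $X+S$ have law $\pi$. By lower semicontinuity, $\mathbf EL(\sigma)<\infty$. The bounds of Lemma 3 pass to the limit:
$$c\,\pi|_{\{|x|<R\}}\otimes M_0\ \le\ \Pi\ \le\ \pi\otimes e^LM. \tag{3}$$
The upper bound gives $I(X;S)\le\mathbf EL(\sigma)<\infty$.

Now let $Z$ and $Z'$ be the projections of $X$ and $X+S$ to $\mathbb T^m$. Let $U$ be independent of them and uniform on $[0,\varepsilon]^m$. The variables $Z+U$ and $Z'+U$ have the same law, hence the same differential entropy. Given $S$, one is a translate of the other, so their conditional entropies also agree. All these entropies lie in $[m\log\varepsilon,0]$. Therefore
$$I(Z'+U;S)=I(Z+U;S)\le I(X;S).$$
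Letting $\varepsilon\to0$ gives $I(Z';S)<\infty$.

So the law of $(S,Z')$ is absolutely continuous with respect to the product of its marginals. By (3), it dominates $c\,\Gamma(ds)\,\mathsf T_s\nu(dz)$. Here $\Gamma$ is the law of $S$ under $M_0$, and $\nu$ is the projection of $\pi|_{\{|x|<R\}}$. Hence $\mathsf T_s\nu\ll\operatorname{Law}(Z')$ for $\Gamma$-a.e. $s$. By Lemma 1, $\nu$ is absolutely continuous. Since $R$ is arbitrary, so is $\pi$. ∎

**Lemma 5.** *The kernel $P_1$ has at most one invariant probability. If it exists, it is equivalent to Lebesgue measure.* ▷

*Proof.* Let $\pi P_1=\pi$. By Lemma 4, $\pi$ has a density. Let $D$ be the set where it is positive. Then $P_1(x,D)=1$ for a.e. $x\in D$.

Let $P^0_t$ be the transition function of the free system. Given the basic points, there is positive probability that no non-basic point is met up to time $1$. So $P_1^0(x,\cdot)\ll P_1(x,\cdot)$, and $P^0_1\mathbf 1_D\ge\mathbf 1_D$ a.e.

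The free system has the stationary law $\pi^0$ with density proportional to $\prod_i\bar\Phi(x_i)>0$. Hence $P_1^0\mathbf 1_D=\mathbf 1_D$ a.e. By (C), $\Phi$ is non-arithmetic. The renewal theorem gives $P^0_nf\to\pi^0f$ in $L^1(\pi^0)$, first for bounded continuous $f$ and then for all integrable $f$. Thus $D$ has full measure.

If $\pi'\ne\pi$ were also invariant, then $(\pi-\pi')^+$ and $(\pi-\pi')^-$ would be nonzero, invariant and mutually singular. This contradicts what was just proved. ∎

This proves the assertions of Theorem 2 which do not assume regularity.

### 4.2 Ergodicity of the multi-dimensional process

Lemma 4 concerns time averages. To obtain convergence at all times, we must exclude concentration on small sets at exceptional times.

**Lemma 6.** *Let the system be regular, and fix an initial state $x^0$. For every $\gamma>0$ there is $C_\gamma$ such that every weak limit $\nu$ of $P_t(x^0,\cdot)$, as $t\to\infty$, satisfies*
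$$\nu(D)\le\gamma+C_\gamma\operatorname{mes}D\qquad\text{for all Borel }D .$$ ▷

*Proof.* We compare the process with one whose increments depend only on a rounded position.

**Step 1: constants.** Choose $R$ with $\mathbf P\{A_0>R\}<1/8$. Take $h,c,M_0,\rho$ from Lemma 3(ii) for the radius $R+1$, and put
$$\theta=1-\tfrac c2(1-\sqrt\rho),\qquad \kappa=\tfrac18\log(1/\theta).$$
Choose, in this order, $\eta\in(0,\frac12)$, $b>0$, $\beta\in(0,\frac14)$ and $R_1$ such that
$$-2\log(1-\eta)<\frac\kappa3,\qquad 2h\,\mathbf E[V_0;V_0>b]<\frac\kappa3,$$
$$2\beta\Big(\log\frac1\eta+m+(h+m)b\Big)<\frac\kappa3,\qquad \mathbf P\{A_0>R_1\}<\beta .$$

Let $o_\delta(x)$ be the oscillation of $y\mapsto w(y,\cdot)\in L^1(M)$ on $\{|y-x|<\delta\}$. There is $\delta\in(0,1)$ such that, for all large $n$,
$$\sup_{|x|\le R_1}\frac1n\sum_{0\le j<n}\mathbf E_x\,o_\delta(X_{jh})\le\frac{\beta\eta}2. \tag{4}$$
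Indeed, otherwise (4) fails along some $\delta_k\to0$, $n_k\to\infty$ and $|x_k|\le R_1$. Lemma 4, applied with $hn_k$ terms, then gives an absolutely continuous law $\pi$ with $\pi(o_{2\delta})\ge\beta\eta/(2h)$ for all $\delta$. Here we use that $o_{2\delta}$ dominates the upper semicontinuous envelope of $o_\delta$. This contradicts Lemma 3(iii).

Choose a Borel rounding map $r:\mathbb R^m\to\mathbb R^m$ with a finite number $J$ of values, such that $|r(x)-x|<\delta$ for $|x|\le R_1$. Finally, fix $n$ satisfying (4) and
$$2\sqrt3\,J\,\theta^{n/8}\le\tfrac12 . \tag{5}$$

**Step 2: the comparison process.** A *step* has duration $h$, and a *block* consists of $n$ steps. At the beginning of each block put $\widetilde X=r(X)$. Within the block, give $\widetilde X$ the same increments as $X$.

Extend $w$ to $\mathbb R^m$ by taking positive parts of the coordinates, and put $w'=(1-\eta)w+\eta$. Under the comparison law $\mathbf P'$, each mark is drawn from $w'(\widetilde X,\cdot)M$, and $X$ changes by $S(\sigma)$.

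Call a block *active* if at least half of its steps start with $|\widetilde X|\le R+1$. The *type* of a block consists of its initial value $r(X)$ and whether it is active. For each of the $2J$ types, let $\Gamma$ be the sub-probability law of the block increment under $\mathbf P'$, given the initial value and restricted to that type. We claim that for active types
$$\limsup_{|\xi|\to\infty}|\widehat\Gamma(\xi)|\le\theta^{n/2}. \tag{6}$$

Let $|\xi_k|\to\infty$. Along a subsequence, $e^{i\xi_k\cdot S}\to\chi$ in the weak-star topology of $L^\infty(M)$. Then $|\chi|\le1$, and
$$\int|\chi|^2dM_0=\lim_k\lim_l\int e^{i(\xi_k-\xi_l)\cdot S}dM_0\le\rho .$$
For $|x|\le R+1$ we have $w'(x,\cdot)M\ge\frac c2M_0$, so $\int|\chi|\,w'(x,\cdot)\,dM\le\theta$.

Therefore the product of the values $|\chi(\sigma_j)|$, multiplied by $\theta^{-1}$ for each step starting with $|\widetilde X|\le R+1$, is a $\mathbf P'$-supermartingale. Weak-star convergence passes to tensor products. Hence
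$$\lim_k|\widehat\Gamma(\xi_k)|\le\mathbf E'\Big[\prod_{j=1}^n|\chi(\sigma_j)|;\ \text{active}\Big]\le\theta^{n/2},$$
which proves (6).

By (6), there is $p\ge1$ such that each active $\Gamma$ has at most $p$ frequencies $k\in\mathbb Z^m$ with $|\widehat\Gamma(2\pi k)|>2\theta^{n/2}$. For $u\in L^2(\mathbb T^m)$, their contribution to $\Gamma*u$ is bounded pointwise by $\sqrt p\,\|u\|_2$. Put $C_0=p\,\theta^{-n}$. Then
$$\|\mathbf 1_D\,(\Gamma*u)\|_2\le3\theta^{n/2}\|u\|_2\qquad\text{if }\operatorname{mes}D\le1/C_0 . \tag{7}$$
For the other types, this operator has norm at most $1$.

**Step 3: the cost of comparison.** For large $t$, put $t_l=t-lnh$ for $0\le l\le\bar l:=\lfloor t/(2nh)\rfloor$. These times delimit the blocks. Let $\mathscr G_l$ be the event that at least half of the $l$ blocks in $(t_l,t]$ are active and
$$\prod_{\text{steps in }(t_l,t]}\frac{w(X,\sigma)}{w'(\widetilde X,\sigma)}\le e^{\kappa nl}.$$
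We claim that, under the true law,
$$\lim_{l_0\to\infty}\limsup_{t\to\infty}\mathbf P\{\mathscr G_l\text{ fails for some }l\in(l_0,\bar l]\}=0. \tag{8}$$

Call a step *bad* if $w(\widetilde X,\sigma)<(1-\eta)w(X,\sigma)$. Use Lemma 2 with the present $t$. Outside an event whose probability vanishes in the sense of (8), we have $\tau\le t/2$ and the following for all $l\in(l_0,\bar l]$:

1. In $(t_l,t]$, fewer than $nl/8$ steps start with $|X|>R$, and fewer than $\beta l$ blocks start with $|X|>R_1$.
2. $|X_{t_l}|<lnh$, and $\sum_{-2lnh<j\le0}V_j\mathbf 1\{V_j>b\}\le\kappa nl/3$.
3. The blocks in $(t_l,t]$ which start with $|X|\le R_1$ contain at most $\beta nl$ bad steps.

Items 1 and 2 follow from Lemma 2 and the ergodic theorem, since the law of $(V_j)$ does not depend on $t$.

For item 3, consider a block which starts with $|X|\le R_1$. Each of its steps is bad with conditional probability at most $o_\delta(X)/\eta$. By (4), the conditional mean fraction of bad steps in the block is at most $\beta/2$. By the Azuma–Hoeffding inequality, item 3 fails with probability at most $e^{-\beta^2l/8}$, which is summable in $l$.

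Now assume items 1–3. Fewer than $l/4+\beta l<l/2$ blocks are inactive, and at most $2\beta nl$ steps are bad. A step which is not bad has $w/w'\le(1-\eta)^{-2}$. A bad step has $w/w'\le e^{L(\sigma)}/\eta$.

The intervals ending in one step began in at most $h+m$ slots, all inside $(t-2lnh,t]$. Each interval ends in only one step. So the sum of $L$ over the bad steps is at most
$$2\beta nl\,\big(m+(h+m)b\big)+\kappa nl/3 .$$
By the choice of constants, $\mathscr G_l$ holds. This proves (8).

**Step 4: the last time of low density.** Let $U$ be independent of the process and uniform on $[0,\varepsilon]^m$, where $\varepsilon<1$. Let $Y_l$ be the projection of $X_{t_l}+U$ to $\mathbb T^m$, and let $f_l\le\varepsilon^{-m}$ be its density. The set $D_l=\{f_l>C_0\}$ has measure at most $1/C_0$.

Let $l^*$ be the least $l<\bar l$ with $Y_l\notin D_l$. If there is none, put $l^*=\bar l$. Put $u_l=f_l\mathbf 1_{D_l^c}$ for $l<\bar l$, and $u_{\bar l}=f_{\bar l}$.

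On $\mathscr G_l$, replacing $\mathbf P$ by $\mathbf P'$ after time $t_l$ costs at most the factor $e^{\kappa nl}$. Next, sum over the sequences of types with at least $l/2$ active blocks. For each sequence, drop the requirement that $r(X)$ takes the prescribed values; this only increases the result. We obtain
$$\mathbf P(\{l^*=l\}\cap\mathscr G_l)\le e^{\kappa nl}\sum\big\|\mathbf 1_{D_0}\Gamma_1*\big(\cdots\mathbf 1_{D_{l-1}}(\Gamma_l*u_l)\cdots\big)\big\|_1 .$$
By (7) and (5), this is at most
$$e^{\kappa nl}(2J)^l(3\theta^{n/2})^{l/2}\|u_l\|_2\le2^{-l}\|u_l\|_2 .$$
Here $\|u_l\|_2\le\sqrt{C_0}$ for $l<\bar l$, and $\|u_{\bar l}\|_2\le\varepsilon^{-m/2}$. Together with (8), this gives an $l_0$, independent of $\varepsilon$, such that $\limsup_t\mathbf P\{l^*>l_0\}\le\gamma/2$.

By Lemma 2, there is $b'$ such that for large $t$ the sum of $L$ over the steps in $(t_{l_0},t]$ exceeds $b'$ with probability at most $\gamma/2$. When it does not exceed $b'$, the marks after any $t_l$ with $l\le l_0$ have density at most $e^{b'}$ relative to independent marks of law $M$. With such independent marks, the increment is independent of $Y_l$. Since $u_l\le C_0$, for $D\subset\mathbb T^m$ we get
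$$\limsup_{t\to\infty}\mathbf P\{Y_0\in D\}\le\gamma+(l_0+1)e^{b'}C_0\operatorname{mes}D .$$

Apply this to the projection of the open $2\varepsilon$-neighbourhood of a compact subset of $\mathbb R_+^m$, and let $\varepsilon\to0$. This proves the lemma for compact sets, and hence for all Borel sets. ∎

*End of the proof of Theorem 2.* Let $f$ be bounded and continuous. By Lemma 3(iii), $P_nf$ is continuous a.e. for each integer $n\ge1$. Every limit of $n^{-1}\sum_{j<n}P_j(x,\cdot)$ is absolutely continuous by Lemma 4, and is therefore $P_1$-invariant. By Lemma 5, these averages converge to the same law $\pi$ for every $x$. Since $\pi P_t$ is also $P_1$-invariant, $\pi$ is stationary.

Assume now that $\pi f=0$ and $|f|\le1$. Two independent copies of the system form a regular system of $2m$ flows, with stationary law $\pi\otimes\pi$. The preceding paragraph, applied to it, gives $n^{-1}\sum_{j<n}(P_jf(x))^2\to0$ for every $x$.

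The norms $\|P_jf\|_{L^2(\pi)}$ are nonincreasing, so they tend to zero. Since $\pi$ is equivalent to Lebesgue measure, $P_nf\to0$ in Lebesgue measure on bounded sets.

Fix $x$ and $n$, and let $t_k\to\infty$. By Lemma 2, along a subsequence $P_{t_k-n}(x,\cdot)\Rightarrow\nu$, where $\nu\{|y|>R\}\le\mathbf P\{A_0>R\}$ for all $R$. By Lemma 6, $\nu$ is absolutely continuous. Hence $P_{t_k}f(x)\to\nu(P_nf)$. Lemma 6 now gives
$$\limsup_{t\to\infty}|P_tf(x)|\le2\gamma+\mathbf P\{A_0>R\}+C_\gamma\operatorname{mes}\{y:|y|\le R,\ |P_nf(y)|>\gamma\}.$$
Let $n\to\infty$, then $R\to\infty$ and $\gamma\to0$. ∎

### 4.3 About the loss of ergodicity without Cramér's condition

Here we prove Theorem 3.

If $\Phi$ is arithmetic, the free system of two flows conserves the difference of the ages modulo the span. Conditioning $\pi^0$ on this difference gives many stationary distributions. From now on, $\Phi$ is non-arithmetic.

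**The reference law.** Take frequencies tending to infinity along which $\widehat\Phi$ tends to a number of modulus $1$. Differences along a sparse subsequence give $\xi_n\to\infty$ such that $e^{i\xi_ns}\to1$ for $\Phi$-a.e. $s$.

By Egorov's theorem, the convergence is uniform on each of some bounded Borel sets $E_1\subset E_2\subset\cdots$, where $\Phi(E_j^c)$ are as small as we wish. Put
$$q(s)=(1+\varepsilon')\min\{j:s\in E_j\}\quad\text{on }E=\bigcup_jE_j,$$
and $q=1$ elsewhere. Choose the sets and $\varepsilon'>0$ so that $\int q^2d\Phi\le1+\varepsilon$.

Let $Q=q^2\varphi$. By (1), both (2) and Assumption 2 hold. Let $F$ be the law with intensity $q\varphi$. It is equivalent to $\Phi$ and has a finite mean. Let $\mathbb G$ be the countable additive group generated by its atoms.

**Systems with an explicit invariant law.** Let $\omega(s,y)$ be a Borel function such that $1/q(s)\le\omega(s,y)\le q(s)$ for $s\in E$. For $s\notin E$ we take $\omega=1$. This function defines a symmetric system of two flows. When one flow has age $s$ and the other has age $y$, the odds $F(ds)/\bar F(s)$ of the first are multiplied by $\omega(s,y)$.

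Thus the intensity $q\varphi$ is multiplied by $\omega$ off the atoms. An atom of mass $\alpha$ is replaced by $\log(1+\omega(e^\alpha-1))$, which lies between $\alpha$ and $\omega\alpha$. So the intensity lies between $\varphi$ and $Q$. Its density with respect to $Q$ is a $1$-Lipschitz function of $\omega\in[1/q(s),q(s)]$.

We observe the system at its renewals. The *embedded chain* records the age $z$ of the flow which did not renew. From $z\notin\mathbb G$, the next renewal is almost surely not simultaneous.

Let $B_u$ be the backward renewal time for the law $F$, and let $\mathbf E_y$ refer to $B_0=y$. For a continuous function $\psi$ bounded away from $0$ and $\infty$, put
$$N(y,u)=\mathbf E_y\psi(B_u),\qquad H(x,y)=\frac1{\bar F(x)}\int_{(x,\infty)}N(y,s-x)\,F(ds)\quad(x\ge y),$$
$$K(z)=\bar F(z)H(z,0),\qquad p(z)=N(0,z)K(z),$$
$$\omega(s,y)=\begin{cases}\psi(y)/H(s,y),&s\ge y,\\ H(y,0)/H(y,s),&s<y.\end{cases} \tag{9}$$

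**Lemma 7.** *Suppose that the function (9) satisfies $1/q(s)\le\omega(s,y)\le q(s)$ for $s\in E$. Then the probability $\mu$ with density proportional to $p$ is invariant for the embedded chain.*

*The function $\omega(s,\cdot)$ is continuous outside $\mathbb G\cup(s+\mathbb G)$. The kernel $\mathsf P$ of the embedded chain maps bounded continuous functions to functions whose restrictions to $\mathbb R_+\setminus\mathbb G$ are continuous.* ▷

*Proof.* Consider two independent flows of law $F$ with ages $x\ge y$. Then $H(x,y)$ is the mean of $\psi$ at the age of the younger flow when the older one first renews. Let $z=x-y\notin\mathbb G$. Conditioning on the first event gives
$$\bar F(x)\bar F(y)H(x,y)=\int_{b>y}K(z+b)\,F(db)+\int_{s>x}(\bar F\psi)(s-z)\,F(ds). \tag{10}$$

From the ages $(z,0)$, define a law of the next event as follows:

- The younger flow renews at age $b$ with weight $K(z+b)F(db)/K(z)$.
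- The older flow renews at age $s>z$ with weight $(\bar F\psi)(s-z)F(ds)/K(z)$.

By (10), the total weight is $1$. The weight of the events strictly after time $y$ is the left side of (10), with $x=z+y$, divided by $K(z)$. Dividing the weight at a given time by the weight after it, we obtain exactly the odds prescribed by (9). The odds determine the law. Hence
$$K(z)\,\mathsf Pf(z)=\int(Kf)(z+b)\,F(db)+\int_{s>z}(\bar F\psi f)(s-z)\,F(ds). \tag{11}$$

Multiply (11) by $N(0,z)$ and integrate. Since $K(z)=\int_{s>z}N(0,s-z)F(ds)$, we obtain
$$\int p\,\mathsf Pf\,dz=\int f(z)K(z)\Big[\int_{b\le z}N(0,z-b)\,F(db)+\bar F(z)\psi(z)\Big]dz .$$
By the renewal equation, the bracket equals $N(0,z)$. Also $p\le C\bar F$ is integrable. So $\mu$ is invariant.

It remains to check continuity. A renewal process started at age $0$ almost surely has no renewal at a given $u\notin\mathbb G$. So $N(0,\cdot)$ is continuous outside $\mathbb G$, as is $\bar F$. Moreover,
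$$\bar F(y)N(y,u)=(\bar F\psi)(y+u)+\int_{(y,y+u]}N(0,y+u-b)\,F(db),$$
and $F$ gives no mass to any coset of $\mathbb G$ other than $\mathbb G$ itself.

By dominated convergence, if $x-y\notin\mathbb G$, then $H$ is continuous in $x$ when $x\notin\mathbb G$, and in $y$ when $y\notin\mathbb G$. The claims now follow from (9) and (11). ∎

**Freezing a phase.** Let $\Psi$ be a uniformly continuous function on $\mathbb R_+\times[-1,1]$, bounded away from $0$ and $\infty$. The superscript $v$ marks the objects built from $\psi^v=\Psi(\cdot,v)$. The subscript $n$ marks those built from $\psi_n(z)=\Psi(z,\cos\xi_nz)$.

**Lemma 8.** *(i) As $n\to\infty$, uniformly on bounded sets,*
$$N_n(y,u)-N^{\cos\xi_n(y+u)}(y,u)\to0,\qquad H_n(x,y)-H^{\cos\xi_n(x-y)}(x,y)\to0 .$$

*(ii) Fix $j$ and $\eta>0$. For all large $n$ and every $u\ge0$, there is a probability $\lambda$ on $[-1,1]$ such that*
$$\Big|N_n(y,u)-\int N^v(y,u)\,\lambda(dv)\Big|\le\eta\qquad\text{for all }y\in E_j\cup\{0\}.$$ ▷

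*Proof.* (i) The difference $y+u-B_u$ is the total length of the completed intervals. For bounded $y$ and $u$, their number is tight. The first interval has a law dominated by $F/\bar F(y)$, and the others have law $F$. So $e^{i\xi_n(y+u-B_u)}\to1$ in probability, uniformly. This gives the first relation.

For the second, put $u=s-x$ and integrate over $s$. Use that $e^{i\xi_ns}\to1$ for $F$-a.e. $s$ and that the cosine is even.

(ii) For any fixed $u_0$, part (i) handles $u\le u_0$, with $\lambda$ concentrated at $\cos\xi_nu$. Let $u>u_0$.

By the renewal theorem, $N^v(y,u)$ tends to a limit $N^v_\infty$ as $u\to\infty$. The convergence is uniform in $v$, by equicontinuity. It is uniform in bounded $y$, because the time to the first renewal is tight.

Let $\zeta_0$ be the full length of the first interval. Let $T$ be the first partial sum of the later intervals which exceeds $u-u_0$. Let $\lambda$ be the law of $\cos\xi_n(u-T)$. It does not depend on $y$.

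There is a renewal at time $\zeta_0-y+T$. The time then remaining until $u$ is $u'=u+y-\zeta_0-T$. By tightness of overshoots, $u'\in[u_0/2,u_0]$ with probability tending to $1$ as $u_0\to\infty$, uniformly in $u$ and in $y\in E_j\cup\{0\}$.

On this event, the conditional mean of $\psi_n(B_u)$ given $(\zeta_0,T)$ is $N_n(0,u')$. By (i), it equals $N^{\cos\xi_nu'}(0,u')+o(1)$. Also $\cos\xi_nu'-\cos\xi_n(u-T)\to0$ in probability, uniformly in $u$ and in these $y$.

So, choosing first $u_0$ and then $n$ large, both terms in (ii) are within $\eta/2$ of $\int N^v_\infty\,\lambda(dv)$. ∎

**Adding one level.** Call $\Psi$ *admissible* if there is $d>0$ such that, for all $v$, $s\in E$, $u\ge0$ and $y\le s$,
$$\Big|\log\frac{N^v(0,u)}{N^v(s,u)}\Big|\le\log q(s)-d,\qquad \Big|\log\frac{\psi^v(y)}{H^v(s,y)}\Big|\le\log q(s)-d . \tag{12}$$
Then Lemma 7 applies to every $\psi^v$. The function $\Psi\equiv1$ is admissible.

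For an admissible $\Psi$ and a number $J>0$, put
$$\Psi_{J,n}(z,v)=\Psi(z,\cos\xi_nz)\,e^{Jv\cos\xi_nz}.$$
Let $\operatorname{dist}$ denote the uniform distance between distribution functions.

**Lemma 9.** *For fixed $J$, as $n\to\infty$:*

*(i) $\Psi_{J,n}$ is eventually admissible.*

*(ii) For each $j$, $\omega^v_{J,n}(s,y)-\omega^{\cos\xi_ny}(s,y)\to0$ uniformly in $v$, $s\in E_j$ and $y\le j$.*

*(iii) $p^v_{J,n}(z)-e^{2Jv\cos\xi_nz}\,p^{\cos\xi_nz}(z)\to0$ in $L^1(dz)$.*

*Moreover,*
$$\lim_{J\to\infty}\limsup_{n\to\infty}\operatorname{dist}(\mu^{\pm1}_{J,n},\mu^{\pm1})=0. \tag{13}$$ ▷

*Proof.* For each $v$, apply Lemma 8 to the function $(z,v')\mapsto\Psi(z,v')e^{Jvv'}$. These functions form a compact family in the uniform norm, and $N$ and $H$ depend on $\psi$ contractively. So the estimates are uniform in $v$. For frozen $v'$, the factor $e^{Jvv'}$ is a constant, and it cancels in the ratios (9) and (12).

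(i) For $\Psi_{J,n}$, the left sides of (12) are bounded independently of $n$. Since $q>j$ on $E\setminus E_j$, (12) holds there if $j$ is large. On $E_j$, the first inequality follows from Lemma 8(ii), because a bound on a ratio survives mixing. The second follows from Lemma 8(i), because $\cos\xi_n(s-y)-\cos\xi_ny\to0$ uniformly for $s\in E_j$. In both cases $d$ is replaced by $d/2$.

(ii) This follows from Lemma 8(i) and the same relation between the cosines.

(iii) This follows from Lemma 8(i) and the bound $p^v_{J,n}\le C\bar F$.

Finally, the map $v\mapsto p^v\in L^1$ is continuous. By (iii) and the Riemann–Lebesgue lemma, $\mu^{\pm1}_{J,n}$ converges weakly to the probability with density proportional to
$$\int_0^{2\pi}e^{\pm2J\cos\vartheta}\,p^{\cos\vartheta}(z)\,d\vartheta .$$
This limit has no atoms, so the convergence holds in $\operatorname{dist}$. As $J\to\infty$, the weight concentrates at $\cos\vartheta=\pm1$. This gives (13). ∎

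*End of the proof of Theorem 3.* Start from $\Psi\equiv1$, for which $p=\bar F$. Let $\Psi_1=\Psi_{1,n}$ with $n$ large. It is admissible. By Lemma 9(iii), the means of $\cos\xi_nz$ under its two laws $\mu_1^{+1}$ and $\mu_1^{-1}$ have opposite signs. So
$$\Delta=\operatorname{dist}(\mu_1^{+1},\mu_1^{-1})>0 .$$

From now on the subscript $k$ refers to $\Psi_k$. For $k\ge2$, construct an admissible $\Psi_k$ from $\Psi_{k-1}$ by Lemma 9. Choose first $J$ and then $n=n_k$ so that
$$\operatorname{dist}(\mu_k^{\pm1},\mu_{k-1}^{\pm1})\le2^{-k-1}\Delta,$$
$$\big|\omega_k^v(s,y)-\omega_{k-1}^{\cos\xi_{n_k}y}(s,y)\big|\le2^{-k}\qquad(v\in[-1,1],\ s\in E_k,\ y\le k).$$

By the first inequality, $\mu_k^{\pm1}$ converge in $\operatorname{dist}$ to atomless probabilities $\mu^\pm$. They satisfy $\operatorname{dist}(\mu^+,\mu^-)\ge\Delta/2$.

In the second inequality, the subtracted term does not depend on $v$. So on $E_k\times[0,k]$, for all $v$ and $v'$,
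$$|\omega_k^v-\omega_k^{v'}|\le2^{1-k},\qquad|\omega_{k+1}^v-\omega_k^{v'}|\le2^{2-k}.$$
Hence $\omega_k^{+1}$ and $\omega_k^{-1}$ converge to **the same** function $\omega$, uniformly on each $E_j\times[0,j]$. It lies between $1/q$ and $q$, and $\omega(s,\cdot)$ is continuous outside $\mathbb G\cup(s+\mathbb G)$. So it defines a regular system over $\varphi$ with upper bound $Q$. Let $\mathsf P$ be the kernel of its embedded chain.

Construct all these systems from the same Poisson processes. Their densities with respect to $Q$ converge uniformly on each $E_j\times[0,j]$. Also $Q((0,R]\setminus E_j)\to0$ for every $R$, and the time to the next renewal is stochastically at most $\zeta$. Therefore
$$\|\mathsf P_k^{\pm1}(z,\cdot)-\mathsf P(z,\cdot)\|\to0$$
uniformly for bounded $z\notin\mathbb G$.

Let $f$ be bounded and continuous. By Lemma 7 and this convergence, the restriction of $\mathsf Pf$ to $\mathbb R_+\setminus\mathbb G$ is continuous. That set carries all the laws $\mu_k^{\pm1}$ and $\mu^\pm$. So we may pass to the limit in $\mu_k^{\pm1}\mathsf P_k^{\pm1}f=\mu_k^{\pm1}f$. This gives $\mu^\pm\mathsf P=\mu^\pm$.

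Finally, take $z\sim\mu^\pm$, and start from $(z,0)$ or $(0,z)$ with equal probabilities. By symmetry, this law is invariant from one renewal to the next. The mean holding time $e(z)$ lies in $(0,\mathbf E\,\zeta]$. Hence the normalized occupation measure up to the next renewal is a stationary distribution $\pi^\pm$ of the system.

Under $\pi^\pm$, the law of $|x_1-x_2|$ is proportional to $e(z)\mu^\pm(dz)$. The function $e$ is the same for both signs. Thus $\pi^+\ne\pi^-$. ∎

## 5 Application to a reliability system

Consider $m$ restorable elements which share a load. After a failure, an element is repaired for a fixed time $d$ and then works until its next failure. Let $x_i$ be the time since the last failure of element $i$. Let $\varphi$ be the nominal failure intensity, with $\varphi(0,d]=0$.

Suppose that when the set $I$ of elements is under repair, the intensity of a working element $i$ is multiplied by a number $c_i(I)\ge1$. These numbers are otherwise arbitrary.

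This is a system over $\varphi$ with $Q=\max_{i,I}c_i(I)\cdot\varphi$. It is regular, because its intensities jump only on the hyperplanes $x_j=d$. Suppose that the nominal cycle length has a finite mean and satisfies (C). By Theorem 2, the system is ergodic and its limit law has a density.

The set of states with a given set of working elements has a boundary of measure zero. Hence, for any structure function, the availability converges to a limit which does not depend on the initial state.

## 6 Conclusion

Under Assumptions 1–3, Cramér's condition is exactly what makes every regular dependence between the flows ergodic. It is also exactly what excludes two stationary distributions for every measurable dependence.

Two questions are not answered here. Our proof uses compactness and gives no rate of convergence; by Remark 2, a general rate would have to be stated in a metric weaker than total variation. Also, for systems which are not regular we prove uniqueness of the stationary distribution, but not its existence.
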